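\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\inter}{int}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cK}{\mathcal{K}}
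\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}

\title{A Short Complexity Proof for the ADMM-based\\ Interior Point Method in Conic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ADMM-based interior point method (ABIP) follows the central path of a homogeneous self-dual embedding, using the alternating direction method of multipliers (ADMM) in place of Newton's method. Deng et al.\ (2022) bound its cost on conic problems by $\cO(\log(1/\epsilon))$ outer loops and $\cO(\kappa_{\bA}^2\|\bQ\|^2\epsilon^{-1}\log(1/\epsilon))$ ADMM iterations. We give a short, self-contained proof of this theorem by applying one identity twice. Applied at the strictly feasible point of the embedding, the identity yields a ball that the iterates never leave, however the barrier parameter is decreased. Applied at a fixed point in that ball, it telescopes and bounds the length of each inner loop. The proof needs no strong convexity, no linear convergence and no prior knowledge of the central path. It also sharpens the ADMM bound to $\cO(\kappa_{\bA}\|\bQ\|^2/\epsilon)$.
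\end{abstract}

\noindent{\bf Keywords:} Conic optimization; ADMM; Interior point method; Douglas--Rachford splitting; Iteration complexity

\section{Introduction}
Let $\cK\subseteq\mathbb{R}^n$ be a closed convex cone with dual cone $\cK^*$. The data $\bA\in\mathbb{R}^{m\times n}$, $\bb\in\mathbb{R}^m$ and $\bc\in\mathbb{R}^n$ define the primal-dual pair of conic problems
\begin{equation}\label{prob}
\text{(P)}\quad
\begin{aligned}
\min\ &\ \bc^T\bx\\
\text{s.t.}\ &\ \bA\bx=\bb,\ \ \bx\in\cK,
\end{aligned}
\qquad\qquad
\text{(D)}\quad
\begin{aligned}
\max\ &\ \bb^T\by\\
\text{s.t.}\ &\ \bA^T\by+\bs=\bc,\ \ \bs\in\cK^*.
\end{aligned}
\end{equation}
Linear optimization (LP), second-order cone optimization and semidefinite optimization correspond to particular choices of $\cK$.

Interior point methods solve \eqref{prob} by taking Newton steps on barrier problems \citep{NN94}, and the homogeneous self-dual (HSD) embedding of \citet{YTM94} provides them with a strictly feasible starting point. For instances on which Newton steps are too costly, \citet{SCS16} run ADMM on a homogeneous embedding. \citet{Lin21} join the two approaches in the ABIP method for LP, which solves each barrier problem approximately by ADMM. Related combinations include the barrier primal-dual hybrid gradient method of \citet{ZCV26} and the path-following ADMM of \citet{Aslani26}. \citet{PG26} compare splitting steps with Newton steps at a fixed barrier parameter.

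\citet{Deng22} extend ABIP to \eqref{prob}. Their main result, Theorem~2, states that driving the barrier parameter below $\epsilon$ takes
\begin{equation}\label{old}
\cO\big(\log(1/\epsilon)\big)\ \text{outer loops}\quad\text{and}\quad
\cO\Big(\frac{\kappa_{\bA}^2\|\bQ\|^2}{\epsilon}\log\frac1\epsilon\Big)\ \text{ADMM iterations},
\end{equation}
where $\bQ$ is the matrix of the embedding and $\kappa_{\bA}=\lambda_{\max}(\bA^T\bA)/\lambda_{\min}(\bA\bA^T)$. The only proof known to us is theirs, which generalizes the LP analysis of \citet{Lin21}. It starts from the convergence of each inner loop, and bounds the iterates by passing to a limit along the central path. It then derives a linear rate for each inner loop from the strong convexity of the barriers, through a long chain of estimates (their Propositions~3--5 and Appendix~B).

\paragraph{Contributions.}
We prove \eqref{old} without these three steps. Our argument rests on two observations.

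First, a linear rate is unnecessary. An inner loop stops when a squared residual falls below the barrier parameter $\mu$, and the squared residuals have a bounded sum. The loop therefore has length $\cO(1/\mu)$, provided that its starting distance to a solution is bounded uniformly in $\mu$.

Second, this uniform bound follows from the same identity that bounds the sum. A step can move away from the strictly feasible point of the embedding only if it lands in a fixed ball. This ball is thus invariant for all barrier parameters at once, and by Brouwer's theorem it contains a solution for each of them. The resulting bound improves \eqref{old} by the factor $\kappa_{\bA}\log(1/\epsilon)$.

The individual tools are classical. We read ADMM as Douglas--Rachford splitting \citep{LM79,EB92} in the variable of \citet{Minty62}. \citet{OD21} uses this splitting for homogeneous embeddings, and \citet{PG26} use it for barrier problems. Summing squared residuals is the standard route to sublinear rates \citep{BL78,HY15,DY16}. Pairing with a strictly feasible point is the usual way to bound interior paths \citep{Guler93}, and combining coercivity with Brouwer's theorem is familiar from variational inequalities \citep{HS66}. Like \citet{Deng22}, we recover $\by$ from the dual equality constraint. What we add is the common invariant ball, which lets the standard residual estimate be used across all outer loops.

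\paragraph{Organizing the paper.}
Section~\ref{sec:abip} recalls the method and proves the complexity bound, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} checks that the two published forms of the ADMM step agree.

\paragraph{Notation and terminology.}
Norms are Euclidean for vectors and spectral for matrices. For a closed proper convex function $f$, the map $\prox_f(\bz)=\argmin_{\bu}\{f(\bu)+\frac12\|\bu-\bz\|^2\}$ is everywhere defined and $1$-Lipschitz \citep{Moreau65}. Brouwer's theorem states that a continuous map from a closed Euclidean ball to itself has a fixed point. We assume that $\bA$ has full row rank, since otherwise $\kappa_{\bA}$ is infinite, and write $\sigma=\lambda_{\min}(\bA\bA^T)^{1/2}$. Thus $\|\bA^T\by\|\ge\sigma\|\by\|$ and $\kappa_{\bA}=\|\bA\|^2/\sigma^2\ge1$.

\section{ABIP for conic optimization}\label{sec:abip}
We use the embedding and the algorithm of \citet{Deng22}. Neither (P) nor (D) is assumed to be feasible.

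\paragraph{HSD embedding.}
Fix $\bx^0\in\inter\cK$, $\bs^0\in\inter\cK^*$ and $\by^0\in\mathbb{R}^m$, and put
\[
a=(\bx^0)^T\bs^0+1,\quad \br_p=\bb-\bA\bx^0,\quad \br_d=\bs^0-\bc+\bA^T\by^0,\quad r_g=1+\bc^T\bx^0-\bb^T\by^0,
\]
\[
\bQ=\begin{bmatrix}
\bzero&\bA&-\bb&\br_p\\
-\bA^T&\bzero&\bc&\br_d\\
\bb^T&-\bc^T&0&r_g\\
-\br_p^T&-\br_d^T&-r_g&0
\end{bmatrix},\qquad
\bu=\begin{bmatrix}\by\\ \bx\\ \tau\\ \theta\end{bmatrix},\qquad
\bv=\begin{bmatrix}\br\\ \bs\\ \kappa\\ \xi\end{bmatrix}.
\]
The embedding minimizes $a\theta$ subject to $\bQ\bu=\bv$ and
\begin{equation}\label{cone}
\br=\bzero,\qquad \xi=-a,\qquad \bx\in\cK,\qquad \bs\in\cK^*,\qquad \tau,\kappa\ge0.
\end{equation}
The matrix $\bQ$ is skew-symmetric, and substitution shows that
\begin{equation}\label{slater}
\bQ\bu^0=\bv^0\qquad\text{for}\qquad \bu^0=(\by^0,\bx^0,1,1),\quad \bv^0=(\bzero,\bs^0,1,-a).
\end{equation}

\paragraph{Log-barrier.}
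Let $F$ be a log-barrier for $\cK$ with parameter $\nu>0$. That is, $F$ is convex and differentiable on $\inter\cK$, tends to $+\infty$ at the boundary, equals $+\infty$ off $\inter\cK$, and satisfies $F(t\bx)=F(\bx)-\nu\log t$ for $t>0$. We need two standard properties:
\begin{equation}\label{barrier}
-\bx^T\nabla F(\bx)=\nu,\qquad -\nabla F(\bx)\in\cK^*.
\end{equation}
The first follows by differentiating at $t=1$. For the second, take $\bx'\in\inter\cK$, divide the convexity inequality $\nabla F(\bx)^T(t\bx'-\bx)\le F(\bx')-\nu\log t-F(\bx)$ by $t$, and let $t\to\infty$.

\subsection{The algorithm}
Fix $\beta>0$, $\mu^{(0)}>0$ and $\phi\in(0,1)$, and define
\[
h_\mu(\bu)=a\theta+\frac{\mu}{\beta}\big(F(\bx)-\log\tau\big).
\]

\paragraph{Outer loop.}
Loop $k=0,1,\dots$ uses the barrier parameter $\mu^{(k)}=\phi^k\mu^{(0)}$. Loop $0$ starts from an arbitrary pair $(\bu_0^{(0)},\bv_0^{(0)})$, for instance $(\bu^0,\bv^0)$. Each later loop starts from the last pair of its predecessor.

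\paragraph{Inner loop.}
With $\mu=\mu^{(k)}$, the pairs $(\bu_i^{(k)},\bv_i^{(k)})$, $i\ge1$, are generated by the ADMM step $(\bu,\bv)\mapsto(\bu^+,\bv^+)$, where
\begin{equation}\label{step}
\tilde\bu=(\bI+\bQ)^{-1}(\bu+\bv),\qquad
\bu^+=\prox_{h_\mu}(\tilde\bu-\bv),\qquad
\bv^+=\bv-\tilde\bu+\bu^+.
\end{equation}
These are equations (11)--(13) of \citet{Deng22}.

\paragraph{Termination criteria.}
The inner loop ends at the first index $i=N_k\ge1$ such that
\begin{equation}\label{stop}
\|\bQ\bu_i^{(k)}-\bv_i^{(k)}\|^2\le\mu^{(k)}.
\end{equation}
The proofs below are unchanged if the loop may also end at $i=0$. The method stops when $\mu^{(k)}<\epsilon$.

\subsection{Convergence analysis}
The analysis consists of an identity for one step, an invariant ball, and a count of the inner iterations. To any pair $(\bu,\bv)$ we attach
\[
\bz=\bu-\bv,\qquad \bd=(\bI+\bQ)^{-1}(\bv-\bQ\bu).
\]
Indices and accents carry over, so that $\bz^0=\bu^0-\bv^0$ and $\bz^+=\bu^+-\bv^+$. From \eqref{step},
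\begin{equation}\label{d}
\tilde\bu=\bu+\bd,\qquad \tilde\bv:=\bQ\tilde\bu=\bv-\bd,\qquad \bz^+=\tilde\bu-\bv=\bz+\bd.
\end{equation}

\begin{proposition}\label{prop:identity}
If $\bQ\bar\bu=\bar\bv$, then the step from any pair $(\bu,\bv)$ satisfies
\begin{equation}\label{identity}
\|\bz^+-\bar\bz\|^2=\|\bz-\bar\bz\|^2-\|\bd\|^2+2(\bu-\bar\bu)^T(\bv-\bar\bv).
\end{equation}
\end{proposition}

\begin{proof}
By skew-symmetry and \eqref{d},
\[
0=(\tilde\bu-\bar\bu)^T(\tilde\bv-\bar\bv)=(\bu-\bar\bu)^T(\bv-\bar\bv)-\bd^T(\bz-\bar\bz)-\|\bd\|^2.
\]
Add twice this equation to $\|\bz^+-\bar\bz\|^2=\|\bz-\bar\bz\|^2+2\bd^T(\bz-\bar\bz)+\|\bd\|^2$.
\end{proof}

Call a pair \emph{$\mu$-centered} if
\[
\bv=-\nabla h_\mu(\bu)=\Big(\bzero,\ -\frac{\mu}{\beta}\nabla F(\bx),\ \frac{\mu}{\beta\tau},\ -a\Big).
\]
By the optimality condition of the proximal problem, this is equivalent to $\bu=\prox_{h_\mu}(\bu-\bv)$. Hence every step \eqref{step} returns a $\mu$-centered pair. By \eqref{barrier}, a $\mu$-centered pair satisfies \eqref{cone} and $\bx^T\bs+\tau\kappa=(\nu+1)\mu/\beta$.

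We first apply the identity at the strictly feasible point \eqref{slater}.

\begin{proposition}\label{prop:ball}
There is a constant $C$, independent of $(\bA,\bb,\bc)$, such that every step from a $\mu$-centered pair with $0<\mu\le\mu^{(0)}$ satisfies
\[
\|\bz^+-\bz^0\|\le\max\{\|\bz-\bz^0\|,\,R\},\qquad\text{where}\quad R=C\Big(1+\frac{1+\|\bc\|}{\sigma}\Big).
\]
The step itself may use any barrier parameter, since $\bz^+=\bz+\bd$ does not depend on it.
\end{proposition}

\begin{proof}
Put $g=a+(\nu+1)\mu^{(0)}/\beta$. Choose $\delta>0$ so that $\cK$ and $\cK^*$ contain the closed balls of radius $\delta$ about $\bx^0$ and $\bs^0$, respectively. Then $\bx^T\bs^0\ge\delta\|\bx\|$ and $\bs^T\bx^0\ge\delta\|\bs\|$. The first and last blocks of $\bv-\bv^0$ vanish, so
\begin{align*}
(\bu-\bu^0)^T(\bv-\bv^0)&=(\bx-\bx^0)^T(\bs-\bs^0)+(\tau-1)(\kappa-1)\\
&\le g-\big(\delta\|\bx\|+\delta\|\bs\|+\tau+\kappa\big).
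\end{align*}
Suppose that $\|\bz^+-\bz^0\|>\|\bz-\bz^0\|$. Then \eqref{identity} gives
\[
\tfrac12\|\bd\|^2+\delta\|\bx\|+\delta\|\bs\|+\tau+\kappa\le g.
\]
Say that a quantity is \emph{bounded} if its norm is at most a number depending only on $g$, $\delta$, $\bu^0$ and $\bv^0$. We have shown that $\bd$, $\bx$, $\tau$ and $\bv=(\bzero,\bs,\kappa,-a)$ are bounded. By \eqref{d}, so are $\tilde\bx$, $\tilde\tau$ and $\tilde\bv$. The two remaining blocks of $\tilde\bu$ satisfy
\[
a\tilde\theta=\tilde\bx^T\bs^0+\tilde\tau+\tilde\bv^T\bu^0,\qquad
\bA^T(\tilde\by-\tilde\theta\by^0)=(\tilde\tau-\tilde\theta)\bc+\tilde\theta\bs^0-\tilde\bs.
\]
The first equation is the skew-symmetry relation $\tilde\bu^T\bv^0+\tilde\bv^T\bu^0=0$, and it shows that $\tilde\theta$ is bounded. The second is the second block row of $\bQ\tilde\bu=\tilde\bv$, and it shows that $\|\tilde\by-\tilde\theta\by^0\|$ is at most a bounded multiple of $(1+\|\bc\|)/\sigma$. Since $\bz^+=\tilde\bu-\bv$, we obtain $\|\bz^+-\bz^0\|\le R$ for a suitable $C$.
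\end{proof}

We enlarge $C$, if necessary, so that $C\ge\|(\bu_0^{(0)},\bv_0^{(0)})-(\bu^0,\bv^0)\|$, and we let $\cB$ be the closed ball of radius $R$ about $\bz^0$. The second application of the identity is at a fixed point in $\cB$.

\begin{proposition}\label{prop:inner}
Every inner loop terminates, and $N_k\le1+4R^2(1+\|\bQ\|^2)/\mu^{(k)}$.
\end{proposition}

\begin{proof}
The right-hand side of \eqref{identity} equals $\|\bu-\bar\bu\|^2+\|\bv-\bar\bv\|^2-\|\bd\|^2$. Taking $(\bar\bu,\bar\bv)=(\bu^0,\bv^0)$, we see that the very first step of the method puts $\bz$ in $\cB$. By Proposition~\ref{prop:ball}, all later steps keep it there.

Fix $k$, write $\mu=\mu^{(k)}$, and drop the superscript $(k)$. Each $\bz\in\cB$ determines the $\mu$-centered pair $\bu=\prox_{h_\mu}(\bz)$, $\bv=\bu-\bz$. The resulting map $\bz\mapsto\bz+\bd$ is continuous, and it sends $\cB$ into $\cB$ by Proposition~\ref{prop:ball}. By Brouwer's theorem it has a fixed point $\bz^*\in\cB$. There $\bd=\bzero$, so the corresponding $\mu$-centered pair satisfies $\bQ\bu^*=\bv^*$.

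For $i\ge1$ the pair $(\bu_i,\bv_i)$ is also $\mu$-centered, and the convexity of $h_\mu$ gives $(\bu_i-\bu^*)^T(\bv_i-\bv^*)\le0$. Hence, by \eqref{identity},
\[
\|\bd_i\|^2\le\|\bz_i-\bz^*\|^2-\|\bz_{i+1}-\bz^*\|^2.
\]
By skew-symmetry, $\|\bQ\bu_i-\bv_i\|^2=\|(\bI+\bQ)\bd_i\|^2=\|\bd_i\|^2+\|\bQ\bd_i\|^2$. If the test \eqref{stop} fails for $i=1,\dots,N$, then
\[
N\mu\le(1+\|\bQ\|^2)\sum_{i=1}^N\|\bd_i\|^2\le(1+\|\bQ\|^2)\|\bz_1-\bz^*\|^2\le4R^2(1+\|\bQ\|^2).
\]
So the loop is finite, and we may take $N=N_k-1$.
\end{proof}

Summing over the outer loops gives the main result.

\begin{theorem}\label{thm}
Let $0<\epsilon\le\mu^{(0)}$, and stop ABIP when $\mu^{(k)}<\epsilon$. The number $T_1$ of outer loops and the total number $T_2$ of ADMM iterations satisfy
\[
T_1=1+\left\lfloor\frac{\log(\mu^{(0)}/\epsilon)}{\log(1/\phi)}\right\rfloor,\qquad
T_2\le\frac{\mu^{(0)}+4R^2(1+\|\bQ\|^2)}{(1-\phi)\,\epsilon}\le C'\omega^2\,\frac{\kappa_{\bA}\|\bQ\|^2}{\epsilon},
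\]
where $\omega=1+(1+\|\bc\|)/\|\bA\|$ and $C'$ is independent of $\epsilon$ and $(\bA,\bb,\bc)$. In particular, \eqref{old} holds.
\end{theorem}

\begin{proof}
Loop $k$ is executed exactly when $\phi^k\mu^{(0)}\ge\epsilon$, which gives $T_1$. Over these loops, the geometric sum $\sum_k1/\mu^{(k)}$ is at most $1/((1-\phi)\epsilon)$. The first bound on $T_2$ now follows from Proposition~\ref{prop:inner} and $1\le\mu^{(0)}/\mu^{(k)}$. The second follows from $R\le C\omega\sqrt{\kappa_{\bA}}$, from $\omega,\kappa_{\bA}\ge1$, and from $\|\bQ\|\ge\|\bv^0\|/\|\bu^0\|>0$, which holds by \eqref{slater}.
\end{proof}

Table~\ref{tab} compares the two analyses. The ratio in $\omega$ also enters the constant behind \eqref{old}: the quantity $C_3$ in Proposition~5 of \citet{Deng22} has the factor
\[
1+12\kappa_{\bA}^2\max\{1,\|\bc\|^2,\|\br_d\|^2\}/\|\bA\|^2.
\]
Their estimate further involves $1/\|\br_p\|$ and a strong convexity modulus, neither of which appears here. Once $\log(1/\epsilon)\ge\omega^2$, Theorem~\ref{thm} gives \eqref{old} with a constant that does not depend on $(\bA,\bb,\bc)$ at all.

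\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
\hline
Analysis & One inner loop & All ADMM iterations\\
\hline
\citet{Deng22} & $\cO(\mu^{-1}\log(1/\mu))$ & $\cO(\kappa_{\bA}^2\|\bQ\|^2\epsilon^{-1}\log(1/\epsilon))$\\
This paper & $\cO(\mu^{-1})$ & $\cO(\kappa_{\bA}\|\bQ\|^2\epsilon^{-1})$\\
\hline
\end{tabular}
\caption{Bounds for ABIP under the stopping test \eqref{stop}. The middle column shows only the dependence on $\mu$.}
\label{tab}
\end{table}

Two variants of the outer loop are covered as well. If the first loop with $\mu^{(k)}<\epsilon$ is also executed, apply Theorem~\ref{thm} with $\phi\epsilon$ in place of $\epsilon$. Next, suppose that $(\by,\bx,\bs,\tau,\kappa,\theta)$ is multiplied by $\sqrt\phi$ between loops, as in Algorithm~2 of \citet{Lin21}. Since $\nabla F(t\bx)=\nabla F(\bx)/t$, this turns a $\mu$-centered pair into a $\phi\mu$-centered one. It also replaces $\bz$ by a convex combination of $\bz$ and $(\bzero,\bzero,0,a)$. The proof therefore applies once $C$ is large enough for $\cB$ to contain the latter point.

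\section{Conclusion}\label{sec:concl}
The complexity theorem for conic ABIP follows from the identity \eqref{identity} with two choices of reference point. The strictly feasible point bounds the iterates uniformly in the barrier parameter, and a fixed point bounds the length of each inner loop. Besides convexity, the argument uses only the properties \eqref{barrier} of the barrier, and it removes the logarithmic factor from the ADMM count. We do not know whether the order $1/\epsilon$ can be lowered for general cones under the test \eqref{stop}.

\appendix
\section{The ADMM step with multipliers}\label{app}
\citet{Deng22} first write the step with multipliers $(\bp,\bq)$, initialized at $(\bv,\bu)$, and then reduce it to \eqref{step}. We include their reduction, which goes back to \citet{SCS16} and \citet{Lin21}, so that Theorem~\ref{thm} is proved here for both forms.

Let $G(\bs)=F^*(-\bs)$ be the dual barrier, where $F^*$ is the convex conjugate, and let $\mathds{1}(\cdot)$ equal $0$ if its argument holds and $+\infty$ otherwise. The barrier objective divided by $\beta$ is
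\[
H(\bu,\bv)=h_\mu(\bu)+\mathds{1}(\br=\bzero)+\mathds{1}(\xi=-a)+\frac{\mu}{\beta}\big(G(\bs)-\log\kappa\big).
\]
Conjugating $h_\mu$ block by block and using logarithmic homogeneity, we find that $H(\bu,\bv)$ equals $h_\mu(\bu)+h_\mu^*(-\bv)$ up to an additive constant. With $\Pi$ the orthogonal projection onto the graph of $\bQ$, the step with multipliers is
\begin{gather*}
(\tilde\bu,\tilde\bv)=\Pi(\bu+\bp,\bv+\bq),\qquad
(\bu^+,\bv^+)=\prox_H(\tilde\bu-\bp,\tilde\bv-\bq),\\
(\bp^+,\bq^+)=(\bp,\bq)-(\tilde\bu,\tilde\bv)+(\bu^+,\bv^+).
\end{gather*}

Suppose that $(\bp,\bq)=(\bv,\bu)$. The projection solves $(\bI+\bQ^T\bQ)\tilde\bu=(\bI+\bQ^T)(\bu+\bv)$. Since $\bI+\bQ^T\bQ=(\bI+\bQ^T)(\bI+\bQ)$, this gives $\tilde\bu+\tilde\bv=(\bI+\bQ)\tilde\bu=\bu+\bv$. The argument of $\prox_H$ is therefore $(\bz^+,-\bz^+)$, where $\bz^+=\tilde\bu-\bv$. The decomposition $\prox_f(\bz)+\prox_{f^*}(\bz)=\bz$ of \citet{Moreau65}, valid for every closed proper convex $f$, yields
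\[
\bu^+=\prox_{h_\mu}(\bz^+),\qquad \bv^+=-\prox_{h_\mu^*}(\bz^+)=\bu^+-\bz^+.
\]
This is \eqref{step}. Finally, $(\bp^+,\bq^+)=(\bu^+-\bz^+,\bv^++\bz^+)=(\bv^+,\bu^+)$, so by induction the two forms generate the same iterates. \hfill$\square$

\end{document}
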